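# Few Nearby Values: Completeness Theorems for the Dataset-Distance Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Duff* mechanism of Gillenwater and Muñoz Medina privatizes a deterministic statistic by scoring each output by the number of record changes needed to produce it. We ask how much of differential privacy (DP) this one recipe captures.

Fix finite record and output spaces and datasets of at most $n$ records. If an $\epsilon$-DP mechanism solves a task with probability $2/3$, then some deterministic statistic always solves it and takes $O(\ell e^{\epsilon j})$ values on every ball of radius $j$. Here $\ell$ is of the order of the logarithm of the number of datasets. Suppose also that $\epsilon\le1$ and that there are at least $C\eta^{-3}\log n$ possible records. Then *Duff* with parameter $4\epsilon$, applied to a statistic carrying a tag that is later discarded, replaces any $\epsilon$-DP mechanism with failure probability $\beta$ by one with failure probability $O(\beta+\eta)$. Both results extend to $(\epsilon,\delta)$-DP up to radius $K$ when $\delta$ is of order $n^{-O(K)}$, and the first fails without such a condition.

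For independent samples, we turn any estimator that is usually unaffected by every single deletion into one that is usually unaffected by any $k$ additions and deletions. This takes $O(k)$ times as many samples and public coins. The coins can be removed for ordered samples from distributions with no dominant atom. Our constructions are not computationally efficient.

## 1 Introduction

Private mechanisms are built from many parts: additive noise, composition, private selection, stability tests. Gillenwater and Muñoz Medina [11] proposed a single recipe instead. Start from a deterministic statistic, measure how far the data are from producing each output, and run the exponential mechanism on that distance. They call this utility *Duff*, and for real-valued statistics they bound its error in terms of smooth sensitivity [24].

It is not clear how general this recipe is. *Duff* can be defeated when a few record changes lead to very many outputs, as they do in high dimension. It also looks unable to match the Gaussian mechanism, whose error on $D$ counts grows only like $\sqrt D$.

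This paper shows that such failures can be repaired by changing the statistic. What matters is how many distinct values the statistic takes near each dataset. For finite record and output spaces we prove the following.

- **Privacy is slow growth.** On datasets of bounded size, an $\epsilon$-DP solution of any task yields a deterministic solution whose number of nearby values grows at rate $\epsilon$ (Theorem 1). Conversely, *Duff* privatizes any such solution, at the price of answering for a nearby dataset (Proposition 1).
- ***Duff* is complete.** That price disappears if the record space is not very small and the statistic may carry a tag (Theorem 2).
- **Small $\delta$ only limits the radius.** The same results hold for approximate DP up to a radius of order $\log(1/\delta)/\log n$, for $\epsilon\le1$. In Theorem 1 this order is optimal (Proposition 2).
- **On random data, local sensitivity suffices.** Stability under one deletion, on typical samples, can be amplified to exact constancy on a ball of any radius (Theorem 3). This uses public coins, or an ordered sample from a distribution with no dominant atom.

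Sections 2 and 3 give definitions and earlier work. Section 4 states the worst-case results and instantiates them. Section 5 concerns sampling, and Section 6 treats random data. Proofs are in the appendix.

## 2 Definitions

The record space $\mathcal X$ and the output space $\mathcal Y$ are finite. Until Section 6, $\mathbb S$ is the set of multisets over $\mathcal X$ with at most $n\ge2$ elements. We write
$$\ell=\ln(8n|\mathbb S|)=O\big(\min\{n\log(|\mathcal X|+1),\ |\mathcal X|\log n\}\big).$$

**Definition 1.** The **distance** $d(S,S')$ is the least number of additions and deletions that turn $S$ into $S'$. Datasets at distance one are **neighbors**. The ball of radius $j$ around $S$ is $B_j(S)$, and $B_j^-(S)$ is the part of it reached by deletions alone.

**Definition 2.** A mechanism $M$ is **$(\epsilon,\delta)$-DP** if $\Pr(M(S)\in E)\le e^\epsilon\Pr(M(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$. If $\delta=0$ it is **$\epsilon$-DP**.

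**Definition 3.** A **task** $V$ assigns a set $V(S)\subseteq\mathcal Y$ of acceptable answers to each dataset. A mechanism solves $V$ with **failure probability** $\beta$ if $\Pr(M(S)\notin V(S))\le\beta$ for all $S$. A **statistic** is a deterministic function $T$ of the dataset. It solves $V$ if $T(S)\in V(S)$ for all $S$.

A task need not have any metric or convex structure.

**Definition 4.** For a value $z$ of a statistic $T$, let $d_T(S,z)=\min\{d(S,S'):T(S')=z\}$. The mechanism $\mathrm{Duff}(T,\epsilon,K)$ outputs $z$ with probability proportional to
$$e^{-\epsilon\, d_T(S,z)/2}\,\mathbf 1\big(d_T(S,z)\le K\big).$$

For $K=\infty$ this is the mechanism of [11], with counting measure in place of Lebesgue measure. A finite cutoff $K$ introduces a $\delta$.

**Lemma 1.** *Suppose that on every dataset $S$ the output $z$ of $\mathrm{Duff}(T,\epsilon,K)$ has $d_T(S,z)=K$ with probability at most $\theta$. Then the mechanism is $(\epsilon,2\theta)$-DP. In particular, it is $\epsilon$-DP when $K=\infty$.*

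**Definition 5.** A statistic $T$ has **$(L,\epsilon,K)$-growth** if $|T(B_j(S))|\le Le^{\epsilon j}$ for all $S$ and all integers $0\le j\le K$.

For an $(\epsilon,\delta)$-DP mechanism and an integer $K\ge1$, put
$$\Delta_K=K(n+1)^Ke^{\epsilon K}\delta .$$
When $\delta=0$ we also allow $K=\infty$, with $\Delta_\infty=0$ and $e^{-\infty}=0$.

## 3 Related work

McSherry and Talwar [22] observed that every pure DP mechanism is an exponential mechanism whose utility is its own log-density. That utility is an arbitrary function of the dataset and the output. A *Duff* utility is determined by one output per dataset, so the observation does not apply to it.

Dataset distance was used as a utility by Johnson and Shmatikov [15], and was analyzed by Asi and Duchi [2] under the name inverse sensitivity. Asi, Ullman and Zakynthinou [3] and Hopkins et al. [14] use it to privatize robust estimators, and [3] proves that this is optimal for low-dimensional estimation. Theorem 2 has no restriction on dimension, though its statistic is built from a private mechanism.

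Two works are closest to Theorem 1. Beimel, Nissim and Stemmer [4] characterize pure private learning by small sets of hypotheses sampled from a private learner. Their sets are global, whereas we control every ball at once and also allow $\delta>0$. Canonne, Su and Vadhan [7] connect private counting to the deterministic rounding schemes of Vander Woude et al. [26], which take few values on each small ball of $\mathbb R^D$. They obtain mechanisms with about $\log_2D$ random bits and error polynomial in $D$. We round on the space of datasets, which handles arbitrary tasks and keeps the original accuracy.

Releasing a statistic that is constant on a ball goes back to Dwork and Lei [8] and Smith and Thakurta [25]. Later methods inspect only deletions, to a depth that grows with the privacy requirement [18, 10, 20, 1]. Theorem 3 assumes stability at depth one. Bun et al. [6] turn private algorithms into replicable ones, and these into stable ones, with a near-quadratic increase in sample size. Blanc, Pires and Pitassi [5] derive DP from axioms with a polynomial increase.

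We borrow several tools. Sampling points under the graph of a distribution is the correlated sampling of [16, 13], and Liu et al. [21] use a Poisson version to compress private mechanisms. Comparing two datasets through their intersection is standard in the deletion-based work above. We also use Newman's seed reduction [23] and the racing sampler that [11] credits to Mironov.

## 4 Completeness of *Duff*

Our first theorem extracts a deterministic object from any private mechanism.

**Theorem 1.** *Suppose an $(\epsilon,\delta)$-DP mechanism solves $V$ with failure probability $1/3$, and $\Delta_K\le1/6$. Then some statistic $T:\mathbb S\to\mathcal Y$ solves $V$ and has $(6\ell,\epsilon,K)$-growth.*

Intuition: Scatter random points $(y,t)$, and let a dataset use any point that has an acceptable $y$ and lies below the graph of its output distribution. For pure DP, the graphs of all datasets within distance $j$ of $S$ lie below $e^{\epsilon j}$ times the graph of $S$. That region contains few points.

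For approximate DP the exceptional events of different neighbors can accumulate, and there may be an enormous number of possible additions. We therefore first lower each graph until it is compatible with all of its deletions, which are few. Additions are then controlled through intersections.

### 4.1 Utility bounds

Slow growth is all that *Duff* needs.

**Proposition 1.** *If $T$ has $(L,\epsilon,K)$-growth with $\epsilon>0$, then $\mathrm{Duff}(T,4\epsilon,K)$ is $(4\epsilon,2Le^{-\epsilon K})$-DP. For every $S$ and $r\ge0$, its output $z$ satisfies*
$$\Pr\big(d_T(S,z)\ge r\big)\le2Le^{-\epsilon r}.$$

Theorem 1 and Proposition 1 characterize pure DP by a counting condition. The characterization loses a factor of four in $\epsilon$. It also yields an answer that is acceptable only for some dataset within distance $O(\log(\ell)/\epsilon)$ of the real one. The next theorem removes this second loss.

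**Theorem 2.** *Suppose an $(\epsilon,\delta)$-DP mechanism with $\epsilon>0$ solves $V$ with failure probability $\beta$. Let $\eta>0$ and $K\ge4$ satisfy*
$$\beta':=\beta+3\eta\le\tfrac12,\qquad \Delta_K\le\eta,\qquad \lfloor|\mathcal X|/2\rfloor^2\ge\ell/\eta^3 .$$
*Then there is a statistic $T:\mathbb S\to\mathcal Y\times(0,1]$ with $(6\ell/\eta^2,\epsilon,K)$-growth whose first coordinate solves $V$, and such that for every $a>1$:*

1. *$\mathrm{Duff}(T,2a\epsilon,K)$ is $\big(2a\epsilon,\ 12e^{4a\epsilon-(a-1)\epsilon K}\big)$-DP.*
2. *The first coordinate of its output solves $V$ with failure probability*
$$\frac a{a-1}\,e^{4a\epsilon}\,\frac{\beta'}{1-\beta'} .$$

The condition on $\mathcal X$ holds once $|\mathcal X|\ge C\eta^{-3}\log n$, for an absolute constant $C$. The second coordinate of $T$ is the tag. It lets *Duff* count the same answer several times.

For pure DP, take $K=\infty$ and $a=2$. The result is $4\epsilon$-DP and fails with probability at most $4e^{8\epsilon}(\beta+3\eta)$.

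Intuition: Give each random point a color, and let a checksum of the dataset decide which color the statistic prefers. Every color is then preferred somewhere within distance four of every dataset. So *Duff* sees a large and representative sample of the original mechanism's outputs.

### 4.2 Instantiations

The first two examples assume the condition on $\mathcal X$ in Theorem 2.

**Data-dependent error bounds.** Let $f$ take values in a finite metric space $\mathcal Y$. Suppose an $\epsilon$-DP mechanism has error at most $\alpha(S)$ on each $S$ with probability $1-\beta$. For example, $\alpha(S)$ could be a smooth sensitivity bound. Take $V(S)$ to be the ball of radius $\alpha(S)$ around $f(S)$. Then *Duff* attains the same bound $\alpha(S)$ on every dataset, with the parameters of Theorem 2.

**Estimation in any dimension.** Suppose an $\epsilon$-DP mechanism $M$ estimates a parameter $\vartheta(P)$ in a finite metric space $\mathcal Y$ to within $\alpha$, with probability $1-\beta$ over $M$ and $S\sim P^n$. Assume $\sqrt\beta+3\eta\le1/2$. Let $V(S)$ be a ball of least radius to which $M(S)$ gives mass at least $1-\sqrt\beta$.

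By Markov's inequality, with probability at least $1-\sqrt\beta$ the ball of radius $\alpha$ around $\vartheta(P)$ also has this much mass. In that case $V(S)$ has radius at most $\alpha$ and the two balls meet. So a $4\epsilon$-DP *Duff* mechanism has error at most $3\alpha$ from the same $n$ samples, except with probability $\sqrt\beta+4e^{8\epsilon}(\sqrt\beta+3\eta)$.

**Counts.** Let $\mathcal X=\{0,1\}^D$, and consider the $D$ column sums. Fix $\delta'\in(0,1)$ and let $K=\lceil4\ln(12\ell/\delta')\rceil=O(\log(nD/\delta'))$. Run the Gaussian mechanism [9, Theorem A.1] with $\epsilon=1/4$ and with $\delta$ chosen so that $\Delta_K=1/6$. Round its output into $\{0,\dots,n\}^D$. With probability $2/3$ its maximum error is at most
$$\alpha=O\big(\sqrt{DK\log n\log(2D)}\big).$$
Theorem 1 and Proposition 1 give a statistic $T$ for which $\mathrm{Duff}(T,1,K)$ is $(1,\delta')$-DP and always has error at most $\alpha+K$. Thus *Duff* with a cutoff attains the $\sqrt D$ rate up to logarithms. Pure DP cannot do so for large $n$ [12].

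### 4.3 Limits

Neither the factor $\ell$ nor the requirement on $\delta$ can be dropped from Theorem 1.

**Proposition 2.**

1. *There are tasks with arbitrarily large $\ell$, solved by a $0$-DP mechanism with failure probability $1/3$, for which every solving statistic takes $\Omega(\ell)$ values on some ball of radius one.*
2. *Fix $K\ge1$ and $\epsilon>0$. For all large $n$ there is a task, solved by an $(\epsilon,n^{-K/3})$-DP mechanism with failure probability $1/3$, for which every solving statistic takes at least $e^{\sqrt\ell}$ values on some ball of radius $K$.*

## 5 Sampling with few random bits

Slow growth also limits the entropy of the output. A finite distribution with entropy $H$ bits can be sampled exactly with fewer than $H+2$ fair bits in expectation [17].

**Corollary 1.** *The mechanism of Proposition 1 can be run with $O(\log(2L))$ random bits in expectation. In particular, under the hypotheses of Theorem 2 and with $a=2$, the expected number of bits is*
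$$O\big(\log n+\log\log|\mathcal X|+\log(1/\eta)\big).$$

This bound does not depend on the output space or on how much randomness the original mechanism used.

## 6 Random data

Small local sensitivity does not make a statistic safe to release [24]. We now show that, for independent samples, it does imply that a safe statistic exists.

In this section datasets may have any size. A **statistical task** is a family $\mathcal P$ of distributions on $\mathcal X$, with a set $G_P\subseteq\mathcal Y$ of correct answers for each $P\in\mathcal P$. For a possibly randomized estimator $A$, write $a_R(y)=\Pr(A(R)=y)$. Let $R-i$ be $R$ without its $i$th record.

**Definition 6.** For $c\ge1$, the estimator $A$ is **$(c,\gamma)$-stable** on $n$ samples from $P$ if
$$\mathbb E_{R\sim P^n}\sum_y\ \max_{i\le n}\big(a_R(y)-c\,a_{R-i}(y)\big)_+\le\gamma .$$

This concerns only typical samples and single deletions. Here are three examples.

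- A statistic with zero local sensitivity with probability $1-\gamma$ is $(1,\gamma)$-stable.
- An $(\epsilon,\delta)$-DP mechanism is $(e^\epsilon,n\delta)$-stable.
- Suppose $\max_i\|f(R)-f(R-i)\|_2\le s$ with probability $1-\gamma$. Add Gaussian noise of standard deviation $s\sqrt{8\ln(n/\gamma)}$ to each coordinate of $f$, and round to a finite set. On such an $R$, each of the $n$ log-likelihood ratios exceeds one with probability at most $\gamma/n$. So this estimator is $(e,2\gamma)$-stable.

**Theorem 3.** *Suppose that for every $P\in\mathcal P$, the estimator $A$ is $(c,\gamma)$-stable on $n$ samples and is correct with probability $1-\beta$. Let $k\ge1$, $\eta\in(0,1/2]$ and $m=n+\lceil2cnk/\eta\rceil$.*

1. *There is a random statistic $T$, drawn independently of the data, with the following property for every $P\in\mathcal P$. With probability at least $1-\beta-\gamma-\eta$ over $T$ and $S\sim P^m$, the statistic is constant on $B_k(S)$ and its value there is correct.*
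2. *Suppose also that each record is labelled by its position in the sample, and that no $P\in\mathcal P$ has an atom heavier than $2/3$. Let $v$ be the VC dimension of $\{G_P\}$. Then one fixed statistic has the same property with probability at least $1-\beta-\gamma-3\eta$. It uses $m+O(k^2b^3/\eta^2)$ samples, where $b=O\big(\log((v+m\log|\mathcal X|)/\eta)\big)$.*

Intuition: Count the subsamples that produce an answer stably. Deleting a record from such a subsample gives a smaller one with the same answer. So no record can be responsible for much of the count, and neither can any $2k$ records. A race with shared clocks turns these nearly constant counts into an exactly constant winner.

**Corollary 2.** *Under the hypotheses of part 1, let $0<\epsilon\le1$ and $0<\delta<1$. The task can be solved with probability $1-\beta-\gamma-2\eta$ by*

- *an $\epsilon$-DP mechanism using $O\big(\frac{cn}{\eta\epsilon}\log\frac{|\mathcal Y|}{\eta}\big)$ samples, and*
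- *an $(\epsilon,\delta)$-DP mechanism using $O\big(\frac{cn}{\eta\epsilon}\log\frac1{\delta\eta}\big)$ samples.*

*Privacy holds on all datasets.*

The terms $nk$ and $k^2$ in Theorem 3 are both needed.

**Proposition 3.** *There are tasks satisfying the hypotheses of part 2, with $c\le e$ and $\beta,\gamma\le0.01$, on which being correct and constant on $B_k(S)$ with probability $0.9$ requires:*

1. *$\Omega(nk)$ samples, for any given $n\ge10$, even for a random statistic.*
2. *$\Omega(k^2)$ samples for a fixed statistic, although $n=O(1)$.*

## 7 Conclusion

On finite domains, and up to the losses stated above, designing a private mechanism amounts to designing a deterministic solution with few nearby values. *Duff* supplies the rest. On random data a single nearby value is attainable, starting from stability under one deletion.

Our statistics come from the probabilistic method and may take exponential time to evaluate. The main open question is when they can be made efficient. Counting queries with error near $\sqrt D$ are a natural first case.

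## Broader impact

These results describe what private mechanisms can achieve and do not provide deployable ones. An estimator that passes a leave-one-out check is not itself private. Only the transformed mechanisms of Corollary 2 are.

## A Additional proofs

For a function $p$ on a finite set and a subset $E$, we write $p(E)=\sum_{y\in E}p(y)$.

### A.1 Proofs of Lemma 1, Proposition 1 and Corollary 1

*Proof of Lemma 1.* Let $w_S$ be the weights of Definition 4, let $Z_S$ be their sum, and let $\pi_S=w_S/Z_S$. Take neighbors $S,S'$. If $d_T(S,z)<K$, then $d_T(S',z)\le d_T(S,z)+1\le K$, so $w_S(z)\le e^{\epsilon/2}w_{S'}(z)$. Using this in both directions gives
$$\pi_S(E)-\theta\le e^{\epsilon/2}\,\frac{w_{S'}(E)}{Z_S},\qquad(1-\theta)Z_{S'}\le e^{\epsilon/2}Z_S .$$
Hence $\pi_S(E)-2\theta\le(1-\theta)(\pi_S(E)-\theta)\le e^\epsilon\pi_{S'}(E)$. ∎

*Proof of Proposition 1.* The value $T(S)$ has weight one, so $Z_S\ge1$. The values at distance exactly $K$ have total weight at most $Le^{\epsilon K}e^{-2\epsilon K}$. Lemma 1 now gives privacy.

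For the tail, write $e^{-2\epsilon j}=\int_j^\infty2\epsilon e^{-2\epsilon s}\,ds$. For every real $s\ge0$, at most $Le^{\epsilon s}$ values lie within distance $\min(s,K)$. Therefore
$$\sum_{z:\ d_T(S,z)\ge r}w_S(z)\le\int_r^\infty2\epsilon e^{-2\epsilon s}Le^{\epsilon s}\,ds=2Le^{-\epsilon r}.\qquad∎$$

*Proof of Corollary 1.* Taking $r=0$ above gives $Z_S\le2L$. Integrating the tail bound gives $\mathbb E[\epsilon\, d_T(S,z)]\le\ln(2L)+1$. The entropy in nats is therefore
$$2\epsilon\,\mathbb E[d_T(S,z)]+\ln Z_S\le3\ln(2L)+2 .$$
In Theorem 2 we have $L=6\ell/\eta^2$ and $\ell=O(n\log|\mathcal X|)$. ∎

### A.2 Two lemmas

The first lemma replaces approximate DP by a pointwise inequality.

**Lemma 2.** *Let $M$ be $(\epsilon,\delta)$-DP and let $p_S(y)=\Pr(M(S)=y)$. There are functions $0\le p_S^-\le p_S\le p_S^+$ with $p_S^-(\mathcal Y)\ge1-\Delta_K$ and $p_S^+(\mathcal Y)\le1+\Delta_K$, such that*
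$$p^-_{S'}(y)\le e^{\epsilon d(S,S')}\,p^+_S(y)\qquad\text{whenever }d(S,S')\le K.\tag{1}$$

*Proof.* If $\delta=0$, take $p_S^\pm=p_S$. Otherwise set
$$p_S^-(y)=\min_{R\in B_K^-(S)}e^{\epsilon d(S,R)}p_R(y),\qquad p_S^+(y)=\max_{R\in B_K^-(S)}e^{-\epsilon d(S,R)}p_R(y).$$
The choice $R=S$ shows that $p_S^-\le p_S\le p_S^+$.

For datasets $R,R'$ at distance $j\le K$, iterating Definition 2 gives
$$\sum_y\big(p_R(y)-e^{\epsilon j}p_{R'}(y)\big)_+\le Ke^{\epsilon K}\delta .$$
Moreover, with sums over $R\in B_K^-(S)$,
$$p_S-p_S^-\le\sum_R\big(p_S-e^{\epsilon d(S,R)}p_R\big)_+,\qquad p_S^+-p_S\le\sum_R\big(p_R-e^{\epsilon d(S,R)}p_S\big)_+ .$$
Since $|B_K^-(S)|\le(n+1)^K$, both mass bounds follow.

Finally, let $d(S,S')\le K$ and let $R=S\cap S'$ be the multiset intersection. Then $R$ lies in both $B_K^-(S)$ and $B_K^-(S')$, and $d(S,R)+d(R,S')=d(S,S')$. So
$$p_{S'}^-\le e^{\epsilon d(S',R)}p_R\le e^{\epsilon d(S,S')}p_S^+ .\qquad∎$$

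**Lemma 3.** *Let $W=\sum_zf(z)$ be a sum over the points of a Poisson process, with $0\le f\le1$ and $\mathbb EW\le\mu$. For $0<\lambda\le1$,*
$$\Pr\big(W>(1+\lambda)\mu+\ell/\lambda\big)\le e^{-\ell}.$$

*Proof.* We have $e^{\lambda f}-1\le(\lambda+\lambda^2)f$. Campbell's formula therefore gives $\mathbb Ee^{\lambda W}\le e^{(\lambda+\lambda^2)\mu}$. Apply Markov's inequality. ∎

### A.3 Proof of Theorem 1

We give the construction for any rate $\rho\ge2\ell$ and any failure probability $\beta$ with $\beta+\Delta_K\le1/2$ and $\Delta_K\le1/6$. It is reused in A.4.

Draw a Poisson process on $\mathcal Y\times(0,1]$ whose intensity is $\rho$ times the product of counting measure and length. Say that a point $(y,t)$ **covers** $S$ if
$$y\in V(S)\quad\text{and}\quad t\le p_S^-(y).$$
By (1), for $j\le K$,
$$\text{a point that covers a dataset in }B_j(S)\text{ satisfies }t\le e^{\epsilon j}p_S^+(y).\tag{2}$$

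Consider the following events, for each $S$ and each integer $0\le j\le\min(K,2n)$.

**(E1)** Some point covers $S$.

The number of such points is Poisson with mean $\rho\,p_S^-(V(S))\ge\rho(1-\beta-\Delta_K)\ge\ell$. So (E1) fails with probability at most $e^{-\ell}$.

**(E2)** At most $3\rho e^{\epsilon j}$ points satisfy $t\le e^{\epsilon j}p_S^+(y)$.

The mean number is at most $\frac76\rho e^{\epsilon j}$, and $\frac73\rho e^{\epsilon j}+\ell\le3\rho e^{\epsilon j}$. By Lemma 3 with $\lambda=1$, (E2) fails with probability at most $e^{-\ell}$.

There are at most $(2n+2)|\mathbb S|<e^\ell$ events, so some realization satisfies all of them. Fix it, and choose a covering point for each dataset. By (2) and (E2), at most $3\rho e^{\epsilon j}$ points are chosen on $B_j(S)$. Radii above $2n$ need no check, because $\mathbb S$ has diameter at most $2n$.

Take $\rho=2\ell$ and let $T(S)$ be the first coordinate of the point chosen for $S$. Then $T$ solves $V$ and has $(6\ell,\epsilon,K)$-growth. ∎

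### A.4 Proof of Theorem 2

**A checksum.** Let $s=\lfloor|\mathcal X|/2\rfloor$, and call the elements of $\mathbb Z_s^2$ colors. Choose distinct records $x_1,\dots,x_s,x'_1,\dots,x'_s$. Set $\phi(x_i)=(i,0)$, $\phi(x_i')=(0,i)$, and $\phi=0$ on any other record. Define $h(S)=\sum_{x\in S}\phi(x)$.

For every $S$ and every color $r$, fix a dataset $S_r\in B_4(S)$ with $h(S_r)=r$. To find one, delete $\min(2,|S|)$ records and then add a suitable $x_i$ and a suitable $x'_j$.

**The statistic.** Use the process of A.3 with $\rho=2\ell/\eta^2$. Its hypotheses hold because $\Delta_K\le\eta$ and $\beta+3\eta\le1/2$. Give each point an independent uniform color. Let $T(S)$ be a point that covers $S$, chosen to have color $h(S)$ whenever possible. On (E1) and (E2), this is well defined, its first coordinate solves $V$, and it has $(3\rho,\epsilon,K)$-growth.

We need two further kinds of event, for each $S$ and each integer $0\le j\le\min(K,2n)$.

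**(E3)** For at least $\rho(1-\beta')$ colors $r$, a point of color $r$ covers $S_r$.

The color classes are independent Poisson processes of rate $\kappa=\rho/s^2\le2\eta$. Each color succeeds with probability at most $\kappa$, and with probability at least
$$1-e^{-\kappa(1-\beta-\eta)}\ge\kappa(1-\beta-\eta)-\kappa^2/2\ge\kappa(1-\beta-2\eta).$$
So the expected number of successes lies between $\rho(1-\beta-2\eta)$ and $\rho$. By Chernoff's bound, the number falls $\eta\rho$ below its mean with probability at most $e^{-\eta^2\rho/2}=e^{-\ell}$.

**(E4)** At most $\beta'\rho e^{\epsilon j}$ points satisfy both $y\notin V(S)$ and $t\le e^{\epsilon j}p_S^+(y)$.

Since $p_S^+(\mathcal Y\setminus V(S))\le\beta+\eta$, the mean number is at most $\mu=(\beta+\eta)\rho e^{\epsilon j}$. Also
$$(1+\eta)\mu+\ell/\eta\le(\beta+2\eta+\eta/2)\rho e^{\epsilon j}\le\beta'\rho e^{\epsilon j}.$$
By Lemma 3 with $\lambda=\eta$, (E4) fails with probability at most $e^{-\ell}$.

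Altogether there are at most $(4n+4)|\mathbb S|<8n|\mathbb S|=e^\ell$ events. Fix a realization, with distinct points, that satisfies all of them.

**The mechanism.** Fix $a>1$ and a dataset $S$. Points of different colors are different. By (E3), $T$ therefore takes at least $\rho(1-\beta')$ values on $B_4(S)$. Since $K\ge4$, the weights of $\mathrm{Duff}(T,2a\epsilon,K)$ have sum
$$Z_S\ge\rho(1-\beta')e^{-4a\epsilon}.\tag{3}$$

By (2) and (E4), for every real $u\ge0$, at most $\beta'\rho e^{\epsilon u}$ values with first coordinate outside $V(S)$ lie within distance $\min(u,K)$. Their total weight is at most
$$\int_0^\infty a\epsilon e^{-a\epsilon u}\,\beta'\rho e^{\epsilon u}\,du=\frac a{a-1}\beta'\rho .$$
Dividing by (3) proves the failure bound.

The values at distance exactly $K$ have total weight at most $3\rho e^{-(a-1)\epsilon K}$. By (3) and $\beta'\le1/2$, their probability is at most $6e^{4a\epsilon-(a-1)\epsilon K}$. Lemma 1 proves the privacy bound. ∎

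### A.5 Proof of Proposition 2

**Part 1.** Take $n=2$ and $\mathcal Y=\{1,\dots,6s\}$. Let the records be the $s$-element subsets of $\mathcal Y$, so that $\ell=O(s)$. An answer is acceptable if it lies in no record of the dataset. A uniformly random answer fails with probability at most $1/3$.

Suppose a solving statistic took at most $s$ values on $B_1(\emptyset)$. Some record $x$ contains all of them. Then $T(\{x\})\in x$, which is unacceptable.

**Part 2.** A *table* $z$ assigns a token $z_J\in\{1,\dots,Q\}$ to every $K$-element set $J\subseteq\{1,\dots,n\}$. A record consists of an index $i$ and a token for each $J$ containing $i$. Let $S_z$ be the dataset with one record per index, all copied from $z$. On $S_z$ the acceptable answers are the pairs $(J,z_J)$. On other datasets every answer is acceptable, including a special symbol $\bot$.

*A private solution.* Let $\Lambda(S)=\min_zd(S,S_z)$ and $r=n^{1/4}$. Output $\bot$ if $\Lambda(S)+\mathrm{Lap}(1/\epsilon)>r$. This test is $\epsilon$-DP. Otherwise choose $J$ uniformly. Each index in $J$ that has exactly one record votes for that record's token for $J$. Output $J$ with the most popular token, breaking ties by a fixed rule. On $S_z$ this fails with probability at most $e^{-\epsilon r}$.

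Consider two neighbors. If both have $\Lambda>2r$, each passes the test with probability at most $e^{-\epsilon r}$. Otherwise both agree with one $S_z$ outside a set of at most $2r+1$ indices. Their votes then have the same winner unless $J$ contains at least $K/2$ of these indices. That has probability at most
$$2^K\Big(\frac{2r+1}n\Big)^{K/2}=O(n^{-3K/8}).$$
So the mechanism is $(\epsilon,n^{-K/3})$-DP for large $n$, whatever $Q$ is.

*Many values.* Let $T$ solve the task. Some $J$ is used by $T$ on at least a $1/\binom nK$ fraction of the tables. By averaging, we can fix all other tokens so that $T$ outputs $(J,z_J)$ for at least $Q/\binom nK$ values of $z_J$. These datasets share their $n-K$ records outside $J$, so they lie in one ball of radius $K$. For fixed $n$ we have $\ell=O(\log Q)$. Hence $Q/\binom nK\ge e^{\sqrt\ell}$ for large $Q$. ∎

### A.6 Proof of Theorem 3

**Counts that survive deletions.** For a dataset $R$ of size $n$, let
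$$g_R(y)=\min\Big\{a_R(y),\ c\min_ia_{R-i}(y)\Big\}.$$
Stability and correctness give $\mathbb E_{R\sim P^n}\,g_R(G_P)\ge1-\beta-\gamma$. For any dataset $S$, define
$$F_S(y)=\sum_{R\subseteq S,\ |R|=n}g_R(y),\qquad H_S(y)=\sum_{R\subseteq S,\ |R|=n-1}a_R(y),$$
where subsamples are counted by their positions in $S$.

Deleting records can only decrease $F_S$. The terms that contain a given position $i$ add up to at most $cH_S(y)$, because $g_R\le c\,a_{R-i}$ and the map $R\mapsto R-i$ is injective on them. Hence
$$F_S^-(y):=\min_{S'\in B_{2k}^-(S)}F_{S'}(y)\ge F_S(y)-2kc\,H_S(y).\tag{4}$$
When $|S|=m$, we have $F_S(\mathcal Y)\le\binom mn$ and $H_S(\mathcal Y)=\binom mn\frac n{m-n+1}$.

**A race.** Let $\xi=(\xi_y)_{y\in\mathcal Y}$ be independent standard exponential variables. Set $\tau(S)=\arg\min_y\xi_y/F_S(y)$, with $1/0=\infty$ and a fixed rule for ties. Call $S$ an **anchor** if $\tau$ is constant on $B_{2k}^-(S)$.

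Fix $S$ of size $m$ and $y$ with $F_S^-(y)>0$. Suppose that
$$\xi_y/F_S^-(y)<\xi_{y'}/F_S(y')\qquad\text{for all }y'\ne y .$$
Every $S'\in B_{2k}^-(S)$ has $F_S^-\le F_{S'}\le F_S$, so $S$ is an anchor with value $y$. This event has probability
$$\frac{F_S^-(y)}{F_S^-(y)+\sum_{y'\ne y}F_S(y')}\ge\frac{F_S^-(y)}{\binom mn}.$$
Sum over $y\in G_P$, apply (4), and average over $S\sim P^m$. The sample is an anchor with a correct value with probability at least
$$1-\beta-\gamma-\frac{2kcn}{m-n+1}\ge1-\beta-\gamma-\eta .$$

**From deletions to balls.** Two anchors at distance at most $2k$ have the same value, since their intersection is within $2k$ deletions of each. We may therefore define $T_\xi(S')=\tau(S)$ whenever an anchor $S$ lies in $B_k(S')$. Elsewhere let $T_\xi$ take a default value. Then $T_\xi$ equals $\tau(S)$ on all of $B_k(S)$ for every anchor $S$. This proves part 1.

**Few seeds.** For $S$ of size $m$ and $P\in\mathcal P$, let $\mathcal E_{S,P}$ be the set of seeds $\xi$ for which $T_\xi$ is constant on $B_k(S)$ with value in $G_P$. For fixed $S$, this family of sets has VC dimension at most $v$. Indeed, a shattered set of seeds has distinct values $T_\xi(S)$, and these values are shattered by $\{G_P\}$.

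For a family of VC dimension $v$, a sample of size $O((v+\log(1/p))/\eta^2)$ estimates all of its probabilities to within $\eta$, except with probability $p$ [19]. Take $p=1/(2|\mathcal X|^m)$ and a union bound over $S$. This gives a fixed list of $2^b$ seeds, with $b$ as in the theorem, on which every $\mathcal E_{S,P}$ has frequency at least $\Pr(\mathcal E_{S,P})-\eta$.

**Reading the seed from the data.** We use von Neumann's pairing trick followed by majority votes. Order $\mathcal X$. Reserve $2bt$ additional positions, arranged in $b$ blocks of $t$ pairs. A pair has sign $+1$, $-1$ or $0$ according to whether its first record is larger than, smaller than or equal to its second. Its sign is also $0$ if either position does not occur exactly once. Thus one addition or deletion changes at most one sign, and by at most one.

Under $P$ the signs are independent and symmetric, and each is nonzero with probability at least $1/3$. Except with probability $e^{-t/24}$, a block has at least $t/6$ nonzero signs. Given $N\ge1$ nonzero signs, their sum takes each value with probability at most $1/\sqrt N$. So for a suitable $t=O(k^2b^2/\eta^2)$, all $b$ block sums exceed $k$ in absolute value with probability at least $1-\eta$.

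Each block gives one bit, which records whether its sum is positive. Conditioned on the event above, the $b$ bits are uniform, independent of the other $m$ records, and unchanged by any $k$ edits.

The final statistic uses these bits to select $\xi$ from the list. It then applies $T_\xi$ to the records at the other positions, with their labels erased. Any $k$ edits of the whole dataset cause at most $k$ edits of that multiset. The success probability is therefore at least $1-\beta-\gamma-3\eta$. ∎

### A.7 Proof of Corollary 2

Draw $T$ as in part 1 of Theorem 3. Both mechanisms below are private for every fixed $T$.

If $T$ is constant on $B_k(S)$, then $\mathrm{Duff}(T,\epsilon,\infty)$ returns $T(S)$ except with probability $|\mathcal Y|e^{-\epsilon k/2}$. Take $k=\lceil(2/\epsilon)\ln(|\mathcal Y|/\eta)\rceil$.

For approximate DP we use the test of [8, 25]. Let $r(S)$ be the supremum of the integers $j$ for which $T$ is constant on $B_j(S)$. Release $T(S)$ if $r(S)+\mathrm{Lap}(1/\epsilon)>\ln(1/\delta)/\epsilon$, and release nothing otherwise. Neighbors with the same value of $T$ have values of $r$ within one of each other. Neighbors with different values both have $r=0$, so each passes with probability $\delta/2$. The mechanism is therefore $(\epsilon,\delta)$-DP. When $r(S)\ge k=\lceil\epsilon^{-1}\ln(1/(\delta\eta))\rceil$, it releases $T(S)$ with probability at least $1-\eta$. ∎

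### A.8 Proof of Proposition 3

Let $N$ be the number of samples used by the statistic.

**Part 1.** Each record holds a flag and an independent fair bit. The task is to decide whether flags are raised with probability $0$ or $10/n$. The estimator reports whether any flag is raised. It is correct and unaffected by any single deletion, except when the rate is $10/n$ and at most one flag is raised. That has probability at most $11e^{-9}<0.01$.

Samples of size $N$ from the two distributions can be coupled at expected distance at most $20N/n$. If $N\le nk/40$, they are within distance $k$ with probability at least $1/2$. With positive probability the statistic then also succeeds on both samples. It would take two different values on a ball where it is constant, which is impossible.

**Part 2.** Records are Bernoulli with mean $p\in[1/3,2/3]$. The answer must be $0$ when $p=1/3$ and $1$ when $p=2/3$, and may be either bit otherwise. Thresholding a Laplace-noised count is $1$-DP and succeeds with probability $0.99$ on $O(1)$ samples.

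Let $T$ be a fixed statistic with the required property. By continuity, $\Pr(T=1)=1/2$ for some $p$. Let $\psi$ be the Hamming distance from the sample to the set of samples on which $T=1$. Then $\psi=0$ with probability $1/2$. A substitution is two edits, so $\psi>k/2$ with probability at least $0.4$. Hence $\mathrm{Var}(\psi)\ge k^2/20$. The Efron–Stein inequality gives $\mathrm{Var}(\psi)\le N/2$, so $N\ge k^2/10$. ∎
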